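\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}

\title{Finite Alphabet Phase Retrieval in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

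\begin{document}
\maketitle

\begin{abstract}
We study the computational problem of recovering a periodic signal over a finite alphabet from its Fourier magnitudes. For two letters, the best known classical algorithm requires integer factorization. We show that a third letter removes this obstacle: for a generic alphabet with at least three letters, a deterministic polynomial-time algorithm recovers almost every signal up to translation and reflection. The result holds in every fixed dimension, for every period, and uniformly over the number of times each letter occurs. One letter may be zero, so it covers crystals with two kinds of atoms at all densities, far beyond the square-root sparsity scale. For almost every alphabet, logarithmically many bits of each measurement suffice.
\end{abstract}

\section{Introduction}

In X-ray crystallography, the positions of atoms are inferred from a diffraction pattern that records the magnitudes of the Fourier coefficients of a periodic density. In the discrete model one must therefore recover a signal on a periodic grid with $N$ points from its autocorrelation. This raises two questions: whether the signal is determined, and whether it can be found efficiently.

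Bendory and Edidin~\cite{BE} conjectured that generic signals are determined when at most half of their entries are non-zero, and the analogue for a generic basis is proved in~\cite{ES}. In the standard basis, many guarantees stop near $\sqrt N$ non-zero entries. This is the range of the global stability theorem of~\cite{ZZ} and, for aperiodic data, of the algorithm in~\cite{JOH}. Beyond it, the iterative methods used in practice appear to take exponential time~\cite{ELB}. For dense binary signals and exact data, Elser~\cite{Elser} identifies the method of Howgrave-Graham and Szydlo~\cite{HGS} as the fastest known. Its first step is to factor an integer with $O(N\log N)$ bits.

Bendory, Edidin and Gonzalez~\cite{BEG} modeled the different kinds of atoms by the letters of a finite alphabet. They proved that, for a generic alphabet, the autocorrelation carries the same information as the difference sets of the partition of the grid by letters. They left open which partitions are determined by these difference sets, and recalled Patterson's suggestion~\cite{Patterson} that a second kind of atom should often remove the ambiguities of the first.

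In this paper we show that a second kind of atom makes the problem tractable as well as uniquely solvable. Fix a generic alphabet with at least three letters, one of which may be zero, and prescribe any positive multiplicities for them. We prove that almost every such signal on $\Z_n^r$ is determined by its Fourier magnitudes and is found by a deterministic polynomial-time algorithm; see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. There is no condition on the sparsity or on the prime factors of $n$. To our knowledge, this is the first classical polynomial-time guarantee for periodic finite alphabet signals of arbitrary density without imposed symmetry.

The role of the third letter is arithmetic. The Fourier coefficients of two parts $A,B$ of the partition are cyclotomic integers, and we show that they are usually almost coprime. The ideal generated by a coefficient of $A$ can then be read off from a greatest common divisor, without factoring a large integer. The Gentry--Szydlo algorithm~\cite{GS,LS} converts this ideal into the coefficient, up to a root of unity and conjugation. These local ambiguities can be combined in superpolynomially many ways. We resolve them by congruences between frequencies of different orders and by moments of projections. A linear program supplies the coefficients at which the method fails.

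Several of these ideas have precedents. Coprimality determines a pair of aperiodic signals from their auto- and cross-correlations~\cite{JH}. Recovering an ideal from several of its elements is part of the attack in~\cite{GS}, and the Gentry--Szydlo algorithm is applied to Gram matrices over number fields in~\cite{MPPW}. Moments are a standard tool for registering tomographic projections~\cite{BB}.

\begin{remark}
The result concerns complexity and does not give a practical method. The exponent of the running time is large, and the algorithm tolerates only inverse polynomial noise; see Section~\ref{sec:noise}.
\end{remark}

Section~\ref{sec:background} collects definitions and the results we quote. Section~\ref{sec:main} states the main theorem and treats very sparse signals. Section~\ref{sec:single} studies one Fourier coefficient, Section~\ref{sec:proj} assembles coefficients into projections, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:examples} explains why some partitions must be excluded, and Section~\ref{sec:ext} discusses noise and open problems.

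\section{Background}\label{sec:background}

Let $G=\Z_n^r$ and $N=n^r$. We identify a signal with an element of the group ring $\R[G]$, and a subset with its indicator function. Products are convolutions, $F^*[g]=F[-g]$, and $\|F\|$ is the Euclidean norm. For a character $\chi$ we write $\chi(F)=\sum_gF[g]\chi(g)$. The periodic autocorrelation of $x$ is $a_x=xx^*$. Since $\chi(a_x)=|\chi(x)|^2$, it is equivalent to the Fourier magnitudes.

A signal with letters $\alpha_1,\ldots,\alpha_K\in\R$ has the form $x=\sum_i\alpha_iA_i$ for an ordered partition $A_1,\ldots,A_K$ of $G$. The \emph{type} of the partition is $[|A_1|,\ldots,|A_K|]$.

\begin{definition}
The \emph{difference sets} of an ordered partition are $C_{ij}=A_iA_j^*+A_i^*A_j$, for $1\le i\le j\le K$. Two ordered partitions are \emph{homometric} if they have the same difference sets. They are \emph{equivalent} if one map $g\mapsto h\pm g$ carries each part of the first to the corresponding part of the second.
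\end{definition}

For $r=1$ these are the notions of~\cite{BEG}. We use an explicit form of genericity.

\begin{definition}
An alphabet is \emph{generic} if the numbers $(\alpha_i-\alpha_j)^2$, $i<j$, are linearly independent over $\Q$. Its \emph{separation} $\gamma_N$ is the least value of $|\sum_{i<j}c_{ij}(\alpha_i-\alpha_j)^2|$ over non-zero integer vectors with $|c_{ij}|\le N$.
\end{definition}

For example, $\{0,1,\alpha\}$ is generic unless $\alpha$ is rational or a quadratic irrational. The next lemma is an effective version of the reduction in~\cite{BEG}.

\begin{lemma}\label{lem:reduction}
Fix a generic alphabet with $K\ge3$ letters, all of which occur in $x$. The difference sets and the type can be computed in polynomial time from any approximation of $a_x$ with entrywise error at most $\gamma_N/10$.
\end{lemma}

\begin{proof}
For every $h\in G$,
\[
2(a_x[0]-a_x[h])=\sum_g(x[g]-x[g+h])^2=\sum_{i<j}C_{ij}[h](\alpha_i-\alpha_j)^2 .
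\]
The integers $C_{ij}[h]$ lie in $[0,N]$, so exhaustive search finds them. Their sums over $h$ are $2|A_i||A_j|$, and these determine the type because $K\geq3$. Finally, $C_{ii}[h]=2|A_i|-\sum_{j\ne i}C_{ij}[h]$, where $C_{ji}=C_{ij}$.
\end{proof}

A \emph{projection} is a surjective homomorphism $\xi\colon G\to\Z_n$. We write $F^\xi\in\Z[\Z_n]=\Z[X]/(X^n-1)$ for the push-forward of $F\in\Z[G]$. The \emph{moments} of $f\in\Z[\Z_n]$ are
\[
M_j(f)=\sum_sf[s]s^j\in\Z_n .
\]
Let $\zeta_d=e^{2\pi i/d}$. For $d\mid n$, the value $F^\xi(\zeta_d)$ equals $\chi(F)$ for a character $\chi$ of order $d$ that factors through $\xi$. It lies in $\OO=\Z[\zeta_d]$, a ring of rank $\varphi(d)$. We denote the absolute norm of elements and ideals by $\Nm$. Recall that if $\rho\in\OO$ is a root of unity of order $q>1$, then $\Nm(1-\rho)=p^{\varphi(d)/\varphi(q)}$ when $q$ is a power of a prime $p$, and $\Nm(1-\rho)=1$ otherwise.

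Linear programming, integer linear algebra, ideal arithmetic in $\OO$ and factorization of polynomials over $\Q(\zeta_d)$ take deterministic polynomial time; for the last see~\cite{Lenstra}. We also need two deeper results.

\begin{theorem}[Gentry--Szydlo, Lenstra--Silverberg {\cite[Theorem 1.3]{LS}}]\label{thm:LS}
Let $I$ be a fractional ideal of $\OO$ and $w$ a totally positive element with $I\bar I=(w)$. One can decide in deterministic polynomial time whether there is $z$ with $I=(z)$ and $z\bar z=w$, and find it if so.
\end{theorem}

By Kronecker's theorem, such a $z$ is unique up to a root of unity.

\begin{theorem}[Amoroso--Dvornicich \cite{AD}]\label{thm:AD}
A non-zero element of a cyclotomic field that is not a root of unity has absolute logarithmic height at least $(\log5)/12$.
\end{theorem}

\section{Signals with at least three letters}\label{sec:main}

\begin{theorem}\label{thm:main}
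Fix $r\ge1$ and $K\ge3$. There are a deterministic algorithm, running in time polynomial in $N=n^r$, and a sequence $\varepsilon_n\to0$ with the following property. For every type with $K$ positive entries, all but a proportion $\varepsilon_n$ of the ordered partitions of $\Z_n^r$ of that type satisfy:
\begin{enumerate}
\item[(i)] given the difference sets, the algorithm returns an equivalent partition;
\item[(ii)] every homometric partition is equivalent to the given one.
\end{enumerate}
\end{theorem}

Combining the theorem with Lemma~\ref{lem:reduction} gives the statement for signals.

\begin{corollary}\label{cor:main}
Fix a generic alphabet with at least three letters. For any positive multiplicities of the letters, all but a proportion $\varepsilon_n$ of the signals on $\Z_n^r$ are determined by their autocorrelation up to translation and reflection. They are recovered in polynomial time from any approximation of it with entrywise error at most $\gamma_N/10$.
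\end{corollary}

From now on the partition is uniformly random of the given type, and $n$ is large. Implied constants may depend on $r$ and $K$, but not on the type. A quantity is \emph{negligible} if it is $O(n^{-c})$ for some constant $c>0$. We order the parts so that $|A_1|\ge|A_2|\ge\cdots$ and put
\[
A=A_2,\quad B=A_3,\quad a=|A|,\quad b=|B|,\quad W=AB^*,\quad D=W-W^* .
\]
Then $b\le N/3$ and $|G\setminus(A\cup B)|\ge N/3$. This has a consequence that we use repeatedly.

\begin{remark}\label{rem:free}
Reveal all but a bounded number of the points of $A$ and $B$. The conditional probability of any event concerning the remaining points is at most a constant times its probability for independent uniform points of $G$.
\end{remark}

Very sparse signals are handled by intersecting translates of the difference set, as in~\cite{JOH}. Call $P\subset G$ \emph{free} if it satisfies no non-trivial integer relation $\sum_{p\in P} c_pp=0$ with $\sum c_p=0$ and $\sum|c_p|\le6$. A random set of given size fails to be free with probability $O(|P|^6/N)$.

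\begin{lemma}\label{lem:sparse}
A free set $P$ is determined by $PP^*$ up to equivalence, among all subsets of $G$, and can be found in polynomial time. Consequently, Theorem~\ref{thm:main} holds when $a\le n^{1/8}$.
\end{lemma}

\begin{proof}
The first claim is clear for $|P|\le2$. Otherwise let $\Delta$ be the support of $PP^*$, and take any $g,h$ such that $g,h,g-h\in\Delta\setminus\{0\}$. Write $g=p_2-p_1$. By freeness,
\[
\Delta\cap(\Delta+g)=(P-p_1)\cup(p_2-P).
\]
After replacing $P$ by $-P$ if necessary, we have $h=p_3-p_1$. The same identity for $h$ then gives $\Delta\cap(\Delta+g)\cap(\Delta+h)=P-p_1$, which is the algorithm. A set with the same autocorrelation has a translate containing such a triple $0,g,h$. This translate lies in the intersection and has $|P|$ elements, so it equals $P-p_1$.

If $a\le n^{1/8}$, then $P=A_2\cup\cdots\cup A_K$ is free except with negligible probability. Each non-zero difference occurs once, so the data give the unordered pair of letters at every two points of $P$. This determines the letters if $|P|\ge3$. If $|P|=2$, the two possibilities differ by a reflection.
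\end{proof}

In Sections~\ref{sec:single}--\ref{sec:proof} we assume $a>n^{1/8}$. We call $B$ \emph{large} if $b>n^{1/8}$, and \emph{small} otherwise.

\section{The arithmetic of one Fourier coefficient}\label{sec:single}

Put $k=\lfloor n^{1/10}\rfloor$ and $T=n^{1/100}$. We generate the partition as follows. Draw $1001$ blocks of $k$ pairs of points for $A$ and, if $B$ is large, one block for $B$. The points are independent and uniform, conditioned to be distinct. The conditioning increases probabilities by a factor of at most two, and we ignore it. In each pair a fair coin sends one point to $A$ (respectively $B$) and the other to $A_1$. The remaining points are distributed at random, independently of the coins. By symmetry the resulting partition is uniform.

Let $\chi$ have order $d$, and write $\zeta=\zeta_d$. If we fix everything except the coins of one block for $A$, then $B$ is fixed and
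\begin{equation}\label{eq:coins}
\chi(A)=\text{constant}+\sum_{i=1}^k\epsilon_iv_i,\qquad\epsilon_i\in\{0,1\},
\end{equation}
where the $v_i$ are independent differences of two uniform $d$-th roots of unity. The same applies to the block for $B$.

If $d\le n^{1/200}$, then outside an event of negligible probability every such difference occurs at least $k/(2d^2)$ times in each block. The number of its occurrences with $\epsilon_i=1$ is binomial, so it falls in a prescribed residue class modulo $J$ with probability at most
\begin{equation}\label{eq:binomial}
1/J+O(d/\sqrt k).
\end{equation}

\subsection{Distinguishing the cross-correlation from its reflection}

The data give $W+W^*$ and $WW^*$. To separate $W$ from $W^*$ we use their difference $D$ and the cubic form
\[
Q(\xi)=M_3(W^\xi)=\sum_{x\in A,\,y\in B}\xi(x-y)^3 .
\]

\begin{lemma}\label{lem:D}
Fix a character $\chi$ of order $d$ and a projection $\xi$. Each of the following fails with negligible probability.
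\begin{enumerate}
\item[(i)] If $d\ge n^{1/200}$, then $\chi(D)\ne0$.
\item[(ii)] If $d<n$, then $\chi(D)$ is either zero or not divisible by $n/d$ in $\OO$.
\item[(iii)] $Q(\xi)$ has additive order greater than $T$ in $\Z_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $\Phi$ of two independent variables, with values in an abelian group, two applications of the Cauchy--Schwarz inequality give
\[
\Pr[\Phi(x,y)=0]^4\le\Pr[\Phi(x,y)-\Phi(x',y)-\Phi(x,y')+\Phi(x',y')=0].
\]
By Remark~\ref{rem:free}, we may apply this with $x$ the last point of $A$ and $y$ the last point of $B$. Put $g_1=x-x'$, $g_2=y-y'$ and $g_3=x+x'-y-y'$. Each $g_i$ is uniform in $G$.

For $\Phi=mQ(\xi)$ with $1\le m\le T$, the double difference is $-3m\,\xi(g_1)\xi(g_2)\xi(g_3)$. If it vanishes, then $\gcd(\xi(g_i),n)\ge(n/3T)^{1/3}$ for some $i$. Since $n$ has $n^{o(1)}$ divisors, this has probability at most $n^{-0.33+o(1)}$. Taking fourth roots and summing over $m$ proves (iii).

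Now let $m=\max(2,n/d)$ and $\Phi=\chi(D)\bmod m$. The double difference is a root of unity times $\prod_i(1-\chi(g_i))$. If all three $\chi(g_i)$ have order above a suitable absolute constant, its norm is positive and less than $2^{\varphi(d)}$, so it is not divisible by $m$. Hence $\Pr[m\mid\chi(D)]=O(d^{-1/4})$. This proves (i), and (ii) for $d\ge n^{1/200}$.

For $d\le2$ we have $\chi(D)=0$. Let $3\le d<n^{1/200}$ and $\beta=\chi(B)$. We may assume $\beta\ne0$, as otherwise $\chi(D)=0$. We claim that, except with negligible probability, $\beta$ has additive order greater than $d^2n^{1/200}$ in $\OO/m\OO$. If $B$ is small, an integer dividing $\beta$ is at most $b$, so the order is at least $m/b$. If $B$ is large, note that $1-\zeta$ divides $d$, so $j(1-\zeta)$ has order at least $m/(jd)$. By~\eqref{eq:binomial}, the coins give $j\beta\equiv0$ with probability at most $jd/m+O(d/\sqrt k)$. The sum over $j\le n^{3/200}$ is negligible.

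Let $e_1$ and $e_2$ be the values of $v\bar\beta-\bar v\beta$ at $v=1-\zeta$ and $v=\zeta-\zeta^2$. Then $e_2-\zeta e_1=(\zeta-\bar\zeta)(1-\bar\zeta)\beta$ divides $d^2\beta$. By the claim, $e_1$ or $e_2$ has order greater than $n^{1/400}$ modulo $m$. A coin for $A$ with difference $v$ changes $\chi(D)$ by $v\bar\beta-\bar v\beta$, so~\eqref{eq:binomial} proves (ii).
\end{proof}

\subsection{Common divisors}

Let $d\ge3$. For a non-zero ideal $\fa$ of $\OO$, let $d_\fa$ be the order of $\zeta$ modulo $\fa$, and define
\[
w(\fa)=\frac{\Nm\fa}{\Nm(\fa+(\zeta^2-1))} .
\]
This weight is multiplicative over coprime ideals. The ideal $(\zeta^2-1)$ is trivial, prime, or the square of a prime, and its norm is at most $d$. Thus $\Nm\fa\le d\,w(\fa)$. Moreover, $w(\fa)$ is the norm of $\fa/(\fa+(\zeta^2-1))$, and at most three ideals $\fa$ have the same quotient.

For one block, let $\varrho_\fa$ be the largest probability, over the coins, that the sum in~\eqref{eq:coins} lies in a given class modulo $\fa$. We estimate it by the level set method of Hal\'asz~\cite{Halasz}.

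\begin{lemma}\label{lem:halasz}
We have
\[
\E\varrho_\fa\le\frac1{w(\fa)}+O\Big(\frac1{\sqrt k}\sum_{\fb\mid\fa,\ \fb\ne\OO}\frac{\Nm\fb}{d_\fb\Nm\fa}\Big).
\]
If $\fa$ is a power of a prime $\fp$, the error term is $O(1/(d_\fp\sqrt k))$.
\end{lemma}

\begin{proof}
For an additive character $\psi$ of $\OO/\fa$, put
\[
\|\psi\|^2=\E|1-\psi(v_1)|^2=2-2|\E\psi(\rho)|^2,
\]
where $\rho$ is a uniform $d$-th root of unity. This length satisfies the triangle inequality and is unchanged by inversion and by $\psi\mapsto\psi(\zeta\,\cdot)$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\E\varrho_\fa\le\frac1{\Nm\fa}\sum_\psi\Big(\E\Big|\frac{1+\psi(v_1)}2\Big|\Big)^k\le\frac1{\Nm\fa}\sum_\psi e^{-k\|\psi\|^2/8}.
\]
Sort the characters by their conductor $\fb$, the largest ideal in the kernel. Those with $d_\fb\le2$ are trivial on $\fa+(\zeta^2-1)$ and contribute at most $1/w(\fa)$.

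Suppose $d_\fb\ge3$, and work in the dual group of $\OO/\fb$. By Parseval's identity, the ball $\|\psi\|\le1$ has at most $2\Nm\fb/d_\fb$ elements, so it is a proper subset. Let $S$ be the ball of radius $s\le1$, and suppose that it contains a character $\psi$ of conductor $\fb$. Then $S$ generates the group, because it contains all $\psi(\zeta^j\,\cdot)$ and their common kernel is $\fb$. For $m=\lfloor1/s\rfloor$, the product set $S^m$ lies in the unit ball. The Cayley graph of $S$ therefore has a geodesic of length $m$ from the identity. Taking every third vertex gives at least $m/3$ disjoint translates of $S$ inside $S^m$, so $|S|\le12s\Nm\fb/d_\fb$.

It follows that the sum of $e^{-k\|\psi\|^2/8}$ over conductor $\fb$ is $O(\Nm\fb/(d_\fb\sqrt k))+e^{-k/8}\Nm\fb$. The last term is absorbed by the first, since $d_\fb\le n$.
\end{proof}

\begin{proposition}\label{prop:gcd}
Suppose that $B$ is large and $\chi$ has order $d\ge3$. Except with negligible probability, $\chi(A)$ and $\chi(B)$ are non-zero and the ideal $\fg=(\chi(A),\chi(B))$ has norm at most $dT$.
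\end{proposition}

\begin{proof}
Let $\varrho_0$ be the largest atom in $\OO$ of the sum in~\eqref{eq:coins}. Letting $\Nm\fp\to\infty$ in Lemma~\ref{lem:halasz} gives $\E\varrho_0=O(1/(d\sqrt k))$. This proves the non-vanishing.

A prime $\fp\nmid d$ has $d_\fp=d$ and norm $1$ modulo $d$, and at most $\varphi(d)$ primes have any given norm. Above each of the $o(\log n)$ rational primes dividing $d$ there are at most $d_\fp<\Nm\fp$ primes. Hence $\sum_\fp(\Nm\fp)^{-3/2}=o(\log n)$, and
\begin{equation}\label{eq:zeta}
\sum_\fa w(\fa)^{-3/2}\le n^{o(1)} .
\end{equation}

It suffices to show that $w(\fg)\le T$. If this fails, $\fg$ has a divisor $\fa$ such that either $T<w(\fa)\le T^2$, or $\fa$ is the least power of a prime $\fp$ with $w(\fa)>T$. Since $A$ and $B$ have separate blocks, $\Pr[\fa\mid\fg]\le(\E\varrho_\fa)^2$.

By~\eqref{eq:zeta}, there are at most $T^3n^{o(1)}$ ideals of the first kind, and each has at most $3T^2$ divisors. By Lemma~\ref{lem:halasz}, they contribute at most $(T^{-1/2}+T^7/k)n^{o(1)}$. The ideals of the second kind with $\fp\mid d$ or $\Nm\fp\le dT$ contribute at most
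\[
T^{-1/2}n^{o(1)}+O\Big(\frac1k\sum_\fp d_\fp^{-2}\Big)\le T^{-1/2}n^{o(1)}+O\Big(\frac{T+\log n}k\Big).
\]
Both bounds are negligible.

There remain the infinitely many primes $\fp\nmid d$ with $\Nm\fp>dT$. For these, $\E\varrho_\fp\le2/(dT)$. Put $\theta=1/(d\sqrt T)$, and call $\fp$ \emph{heavy} for a block if $\varrho_\fp>\theta$. Except with negligible probability, the first block for $A$ has $\varrho_0\le\theta/2$. If $\fp$ is heavy for it, two independent tosses of its coins then give sums that are distinct and congruent modulo $\fp$ with probability at least $\theta^2/2$. A non-zero difference of two sums has at most $d\log_2(2k)$ prime factors. Hence at most $n^4$ primes are heavy for the first block.

By Markov's inequality, each of them is heavy for all the other $1000$ blocks with probability at most $(2/\sqrt T)^{1000}=O(n^{-5})$. We may thus assume that none of the remaining primes is heavy for every block. Now fix everything except the coins for $A$. The non-zero number $\chi(B)$ has at most $d\log_2N$ prime factors, and each one of the present kind divides $\chi(A)$ with probability at most $\theta$. The total, $\log_2N/\sqrt T$, is negligible.
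\end{proof}

\section{Recovering and aligning projections}\label{sec:proj}

Let $\sigma=\sum_{x\in A}x$, the sum being taken in $G$.

\begin{definition}
A projection $\xi$ is \emph{good} if the conclusions of Lemma~\ref{lem:D} hold for $\xi$ and for all characters factoring through it. If $B$ is large, we also require that $4\xi(\sigma)\neq0$, that the conclusion of Proposition~\ref{prop:gcd} holds for those characters of order at least $3$, and, if $n$ is even, that $2A^\xi(-1)\not\equiv0\bmod n/2$.
\end{definition}

Up to Galois conjugation, only $n^{o(1)}$ characters factor through $\xi$. By Section~\ref{sec:single}, Remark~\ref{rem:free} and~\eqref{eq:binomial}, each projection is good except with negligible probability. By Markov's inequality we may assume that all but a negligible proportion of the projections are good.

The automorphisms of $G$ act transitively on the projections and on the characters of each order. Thus a uniformly chosen projection through which a uniform character factors is itself uniform. Only a negligible proportion of characters have order below $n^{1/200}$. Therefore:
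\begin{equation}\label{eq:most}
\parbox{0.85\textwidth}{for all but a negligible proportion of the characters $\chi$, we have $\chi(D)\ne0$, and more than half of the projections through which $\chi$ factors are good.}
\end{equation}

To \emph{guess} a quantity will mean to try all of its polynomially many possible values. The \emph{correct run} is the one in which every guess is right. The algorithm may give up on a projection, but in the correct run it never accepts a wrong value.

\subsection{One projection}

\begin{lemma}\label{lem:assemble}
Let $f\in\Z[\Z_n]$ and $d\mid n$. The values $f(\zeta_{d'})$ with $d\mid d'\mid n$ and $d'\neq d$ determine $f(\zeta_d)$ modulo $n/d$.

Suppose further that for each $d\mid n$ we are given a list $L_d\subset\Z[\zeta_d]$ of polynomial size, whose members are distinct modulo $n/d$ when $d\le n/3$. Then all $f$ with $f(\zeta_d)\in L_d$ for every $d$ can be listed in polynomial time. The same holds for pairs $(f_1,f_2)$.
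\end{lemma}

\begin{proof}
An integer polynomial vanishing at all these $\zeta_{d'}$ is divisible by the product of the cyclotomic polynomials $\Phi_{dp^i}$, over the prime powers $p^i>1$ dividing $n/d$. Modulo $p$, the polynomial $\Phi_{dp^i}$ is a power of $\Phi_d$, so $p$ divides $\Phi_{dp^i}(\zeta_d)$. This proves the first claim.

For the second, guess the values at $d=n$ and, if $n$ is even, at $d=n/2$. Treat the other divisors in decreasing order. At each step, solve a linear system over $\Z$ for a polynomial with the values already chosen. Its value at $\zeta_d$ singles out at most one member of $L_d$.
\end{proof}

\begin{proposition}\label{prop:W}
After guessing $Q$, we can compute $W^\xi$ in polynomial time for a set of projections that contains all good ones. Moreover, any homometric partition, after a reflection if necessary, has $W'^{\,\xi}=W^\xi$ for all good $\xi$, where primes refer to that partition.
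\end{proposition}

\begin{proof}
The numbers $\chi(W)$ and $\chi(W^*)$ are the roots of the known polynomial
\[
Z^2-\chi(W+W^*)Z+\chi(AA^*)\chi(BB^*).
\]
Use these roots as the lists in Lemma~\ref{lem:assemble}, giving up if its hypothesis fails. For good $\xi$, the members of $L_d$ are distinct modulo $n/d$ for every $d<n$, by Lemma~\ref{lem:D}(ii). A solution is then determined by its value at $\zeta_n$, so the only solutions are $W^\xi$ and $(W^*)^\xi$. Their third moments $Q(\xi)$ and $-Q(\xi)$ are different. There are $n^{O(1)}$ cubic forms in the $r$ coordinates of $\xi$. We guess $Q$, and accept a solution if it is the only one with third moment $Q(\xi)$.

For a homometric partition, it follows that $W'^{\,\xi}$ is $W^\xi$ or $(W^*)^\xi$ for each good $\xi$. After a reflection, the first alternative holds for a third of all projections. Then $Q'-Q$ vanishes on a proportion $\delta\ge\varphi(n)/(3n)=n^{-o(1)}$ of $\operatorname{Hom}(G,\Z_n)$. Fix a good $\xi$. By averaging, there is $\xi_0$ such that the cubic $s\mapsto(Q'-Q)(\xi_0+s\xi)$ has four integer zeros modulo $n$ in an interval of length $O(1/\delta)$. Their Vandermonde determinant is a non-zero integer of size $n^{o(1)}$ that annihilates the leading coefficient $(Q'-Q)(\xi)$. By Lemma~\ref{lem:D}(iii), this coefficient is not $-2Q(\xi)$, which excludes the second alternative.
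\end{proof}

For the rest of this section $B$ is large. A \emph{candidate} for $\xi$ is a pair $(f_1,f_2)\in\Z[\Z_n]^2$ with coefficient sums $a,b$ such that
\[
f_1f_1^*=(AA^*)^\xi,\qquad f_2f_2^*=(BB^*)^\xi,\qquad f_1f_2^*=W^\xi .
\]

\begin{proposition}\label{prop:candidates}
Given $W^\xi$, a polynomial-time procedure either lists all candidates or gives up. If $\xi$ is good, it does not give up, and every candidate has one of the forms
\[
X^t(A^\xi,B^\xi),\qquad X^t\Big(\frac{2a}n\mathbf 1-A^\xi,\ \frac{2b}n\mathbf 1-B^\xi\Big),
\]
where $\mathbf 1$ is the constant function. A candidate of the second form has $M_1(f_1)\ne M_1(A^\xi)$.
\end{proposition}

\begin{proof}
Put $L_1=\{(a,b)\}$. For $d\ge2$ and the corresponding character $\chi$, let $L_d$ consist of all $(z_1,z_2)\in\OO^2$ with
\[
z_1\bar z_1=\chi(AA^*),\qquad z_2\bar z_2=\chi(BB^*),\qquad z_1\bar z_2=\chi(W).
\]
Then $L_2=\{\pm(\chi(A),\chi(B))\}$. Let $d\ge3$. For a member of $L_d$ and the ideal $\fh=(z_1,z_2)$, both
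\[
\fh\bar\fh=(z_1\bar z_1,\,z_2\bar z_2,\,z_1\bar z_2,\,\bar z_1z_2)\quad\text{and}\quad z_1\bar\fh=(z_1\bar z_1,\,z_1\bar z_2)
\]
are known. In particular, $\Nm\fh=\Nm\fg$ is known. We give up if it exceeds $dT$ or if $\chi(W)=0$. Otherwise $\fh\bar\fh$ has polynomially bounded norm, so we can list its divisors by trial division and by factoring $\Phi_d$ modulo small primes. Each possible $\fh$ determines the ideal $(z_1)$. Theorem~\ref{thm:LS} then gives the possible $z_1$, and $z_2$ follows. This computes $L_d$. We apply Lemma~\ref{lem:assemble}, again giving up if its hypothesis fails.

Let $\xi$ be good. The members of $L_2$ are distinct modulo $n/2$ by definition. For $d\geq3$, two members of $L_d$ differ by a factor $u\in\Q(\zeta_d)$, all of whose conjugates have modulus one. If $u\neq1$ and the two members are congruent modulo $n/d$, then
\begin{equation}\label{eq:sep}
(n/d)^{\varphi(d)}\le\Nm(u-1)\Nm\fg\le2^{\varphi(d)}dT .
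\end{equation}
For $d\le n/3$ this is impossible: $(n/2d)^{\varphi(d)}$ is at least $n/4$ when $d\le\sqrt n$, and at least $(3/2)^{\varphi(d)}$ otherwise. So the procedure does not give up.

The denominator of $u$ has norm at most $dT$, so $u$ has height at most $\log(dT)/\varphi(d)$. For $d\ge n/2$, Theorem~\ref{thm:AD} shows that $u$ is a root of unity. After multiplication by some $\pm X^t$, a candidate therefore agrees with $(A^\xi,B^\xi)$ at $\zeta_n$. If $n$ is even, the two are then congruent modulo $2$ at $\zeta_{n/2}$. A root of unity of order at least three has $\Nm(u-1)\le3^{\varphi(d)/2}$, so the first inequality in~\eqref{eq:sep} forces $u=\pm1$. Multiplying by $-X^{n/2}$ if necessary gives agreement at $\zeta_{n/2}$ as well.

Lemma~\ref{lem:assemble} now gives agreement at $\zeta_d$ for all $d\ge2$, so the difference is a pair of constant functions. Comparing coefficient sums gives the two forms. The second requires $n\mid2a$, and then $2M_1(f_1)=-2\xi(\sigma)\ne2\xi(\sigma)$.
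\end{proof}

\subsection{Aligning the projections}

Each good projection is now known up to its own shift. If $\gcd(a,n)=1$, the first moment would align them. In general, shifts of small order need more care.

Fix an integer $\omega\ge r+4$.  Let $e=\gcd(n,(\omega!)^\omega)$, and let $n_\omega$ be the largest divisor of $n$ with no prime factor above $\omega$. We call $A$ \emph{regular} if:
\begin{enumerate}
\item[(R1)] for each prime $p>\omega$ dividing $n$ and each non-zero homomorphism $\eta\colon G\to\Z_p$, the sums $\sum_{x\in A}\eta(x)^j$, $1\le j\le r+2$, are not all zero;
\item[(R2)] for each surjective homomorphism $\eta\colon G\to\Z_e$, the entries of the push-forward $A^\eta$ are distinct, and no prime $p\le\omega$ dividing $n/e$ divides all of them;
\item[(R3)] $\sigma\notin p^\omega G$ for each prime $p$ with $p^\omega\mid n$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
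The set $A$ is regular with probability $1-O(1/\omega)-o(1)$, as $n\to\infty$ with $\omega$ fixed.
\end{lemma}

\begin{proof}
By Newton's identities, the first $r+2$ power sums determine $r+2$ elements of $\Z_p$ up to order. By Remark~\ref{rem:free}, (R1) fails with probability $O(\sum_{p>\omega}p^rp^{-r-2})$, and (R3) with probability $O(\sum_pp^{-\omega})$.

For (R2), note that $e$ is bounded in terms of $\omega$. For each $i\ne0$, use the coins of the pairs that $\eta$ maps to $(i,0)$. Conditionally on everything else, the entries $A^\eta[i]$, $i\ne0$, are independent shifted binomial variables whose numbers of trials tend to infinity, and the sum of all entries is $a$. Two entries therefore agree with probability $o(1)$, and all are divisible by $p$ with probability at most $2^{1-e}+o(1)$. If a prime $p\le\omega$ divides $n/e$, then $e\ge2^\omega$, so the union bound $\omega e^r2^{1-e}$ is $O(1/\omega)$.
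\end{proof}

The \emph{signature} of $f\in\Z[\Z_n]$ consists of the moments $M_0(f),\ldots,M_{r+3}(f)$, the push-forward of $f$ to $\Z_e$, and the partial moments
\[
m_i(f)=\sum_{s\equiv i\bmod e}sf[s]\in\Z_n,\qquad i\in\Z_e .
\]
The moments of $X^tf$ depend only on $t$ and the moments of $f$, and the same is true of the whole signature. In particular, the shifts $t$ that preserve the moments of $A^\xi$ up to order $r+3$ form a subgroup $H_\xi\subset\Z_n$. For $t\in H_\xi$, the first moment gives $ta=0$, and the second then gives
\begin{equation}\label{eq:H}
2t\,\xi(\sigma)=0 .
\end{equation}

\begin{lemma}\label{lem:shift}
Let $A$ be regular, let $\eta=\xi\bmod e$, and let $\nu$ be the greatest common divisor of the entries of $A^\eta$. If $t\in H_\xi$, $e\mid t$ and $\nu t\equiv0\bmod n_\omega$, then $t=0$. In particular, distinct shifts of $A^\xi$ have distinct signatures.
\end{lemma}

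\begin{proof}
Let $p>\omega$ be a prime dividing $n$. By (R1), there is a least $j$ with $0\le j\le r+2$ and $M_j(A^\xi)\not\equiv0\bmod p$. A shift by $n/p$ changes $M_{j+1}$ by $(j+1)(n/p)M_j\neq0$. Hence $H_\xi$ has no element of order $p$.

If $t\neq0$, some multiple $t'$ of it thus has prime order $p\le\omega$. Since $e\mid t'$, this prime divides $n/e$. By (R2) it does not divide $\nu$, so $\nu t'\not\equiv0\bmod n_\omega$, a contradiction.

A shift preserving the signature lies in $H_\xi$ and is divisible by $e$, by (R2). It changes $m_i$ by $tA^\eta[i]$, so $\nu t=0$ and the first claim applies.
\end{proof}

Guessing all signatures would take time $N^{O_\omega(1)}$. The next proposition removes the dependence of the exponent on $\omega$.

\begin{proposition}\label{prop:align}
Let $A$ be regular, and let $n$ be large in terms of $\omega$. With polynomially many guesses, we can compute $(A^\xi,B^\xi)$ for a set of projections that contains all good ones. The polynomial bounding the running time does not depend on $\omega$.
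\end{proposition}

\begin{proof}
Guess the sums over $A$ of all monomials of degree at most $r+3$ in the coordinates, modulo $n$. These give the moments of every $A^\xi$. Discard the candidates whose $f_1$ has different moments. For good $\xi$, only the shifts by $H_\xi$ remain.

Divide the projections into at most $e^r$ classes of equal size according to $\eta=\xi\bmod e$. At least five sixths of each class are good. For $\phi\in\Z[\Z_e]$, fix integers $\lambda_i(\phi)$ such that $\sum_i\lambda_i(\phi)\phi[i]$ is the greatest common divisor of the entries of $\phi$. A \emph{key} is a pair $(\phi,g)$, where $\phi$ is the push-forward of the first member of some listed candidate and $g\in\Z_{n_\omega}^r$. There are polynomially many keys. A remaining candidate for $\xi$ \emph{fits} the key if $f_1$ has push-forward $\phi$ and
\[
\sum_i\lambda_i(\phi)\,m_i(f_1)\equiv\xi(g)\bmod n_\omega .
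\]
For each class, keep the keys that are fitted for at least half of its projections.

Consider first the key $\phi=A^\eta$, $g=\sum_{x\in A}\lambda_{\eta(x)}(\phi)x$. The true pair fits it for every $\xi$ in the class, so it is kept. By (R2) and Lemma~\ref{lem:shift}, no other candidate for a good $\xi$ fits it.

We claim that only $O_\omega(1)$ keys are kept. A kept key $(\phi,g)$ is fitted by good projections making up a third of the class. So $\phi$ is the shift of $A^\eta$ by one of $e$ values $i_0$, and the fitting shifts $t\in H_\xi$ satisfy $t\equiv i_0\bmod e$. Put
\[
h=g-\sum_{x\in A}\lambda_{\eta(x)+i_0}(\phi)\,x .
\]
Fitting gives $\xi(h)\equiv\nu t\bmod n_\omega$. By~\eqref{eq:H}, we have $2\xi(h)\xi(\sigma)\equiv0\bmod n_\omega$ for a third of the class.

Let $q=p^v$ be an exact prime power divisor of $n_\omega$. Modulo $q$, a random member of the class is uniform on a coset of index at most $e^r$ in $\operatorname{Hom}(G,\Z_q)$. So the last congruence holds modulo $q$ with probability at least $1/(3e^r)$ for a uniform element of $\operatorname{Hom}(G,\Z_q)$. Let $h\bmod q$ have order $p^j$, and put $i=\lfloor j/2\rfloor$. The congruence requires $p^i\mid\xi(\sigma)$ or $2p^i\xi(h)\equiv0\bmod q$. Using (R3), we obtain
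\[
1/(3e^r)\le p^{\omega-i}+p^{i+1-j} .
\]
Thus $j=O_\omega(1)$ for every $p\le\omega$. This leaves $O_\omega(1)$ possibilities for $h$ and proves the claim.

Finally, guess one kept key for each class, abandoning the run if there are more than $N$ combinations. The correct run has $O_\omega(1)$ combinations. For each $\xi$, accept a candidate if it is the only one that fits.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Completing the Fourier transform}

The set of frequencies at which we gave up depends on the partition, so we need a completion result that holds for all small sets of missing frequencies at once. We use box constraints, as in~\cite{KKLP}, and Maurey's empirical method, as in~\cite{RV}.

\begin{lemma}\label{lem:LP}
There is an absolute constant $c>0$ such that a uniformly random subset $F\subset G$ of any given size has the following property with probability at least $1-1/N$. If $y\in[0,1]^G$ and $\chi(y)=\chi(F)$ for all characters except at most $cN/\log^4N$ non-trivial ones, then $y=F$.
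\end{lemma}

\begin{proof}
Suppose $y\ne F$. Let $h=(F-y)/\|F-y\|_1$ and $\varepsilon=c/\log^4N$. The vector $h$ has sum zero, is non-negative on $F$, and is non-positive off $F$. Hence $\langle h,F\rangle=1/2$.

Sample $m$ points with probabilities $|h[g]|$ and average the corresponding signed point masses. By Hoeffding's inequality, some sample has all its Fourier coefficients within $\tau_m=C\sqrt{(\log N)/m}$ of those of $h$. Delete the coefficients of modulus at most $\tau_m$, and call the result $h_m$. Its spectrum lies in that of $h$, so it has sum zero and $\|h_m-h\|\le2\tau_m\sqrt\varepsilon$. It belongs to a set of at most $(2N)^m$ vectors that does not depend on $F$ or $y$. Also $h_1=0$.

Any fixed real vector $v$ with sum zero satisfies
\[
\Pr[\,|\langle v,F\rangle|>t\|v\|\,]\le2(N+1)e^{-2t^2}.
\]
Indeed, we may select points independently with probability $|F|/N$, apply Hoeffding's inequality, and condition on the size. Take $t=C'\sqrt{m\log N}$, and a union bound over all possible $v=h_{2m}-h_m$ and all powers of two $m\le N$. With probability at least $1-1/N$, every such difference then satisfies $|\langle v,F\rangle|=O(\sqrt\varepsilon\log N)$. For $m\ge N$, the Cauchy--Schwarz inequality gives $|\langle h-h_m,F\rangle|=O(\sqrt{\varepsilon\log N})$. Summing, $\langle h,F\rangle=O(\sqrt\varepsilon\log^2N)=O(\sqrt c)$, a contradiction for small $c$.
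\end{proof}

We assume from now on that every $A_i$ has this property, that $A$ is regular if $B$ is large, and that $B$ is free if it is small. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, we may also assume
\begin{equation}\label{eq:sup}
\max_{\chi\ne1}|\chi(A_i)|^2=O(|A_i|\log N)\qquad\text{for all }i .
\end{equation}
All assumptions made so far hold together with probability $1-O(1/\omega)-o(1)$.

\medskip\noindent\textbf{The algorithm.}
\begin{enumerate}
\item Guess $Q$ and compute projections of $W$ by Proposition~\ref{prop:W}.
\item If $B$ is small, find it up to equivalence by Lemma~\ref{lem:sparse}, guess its position and orientation, and use $\chi(A)=\chi(W)/\overline{\chi(B)}$ wherever $\chi(D)\neq0$. If $B$ is large, guess $\omega\le n$ and compute projections of $A$ and $B$ by Propositions~\ref{prop:candidates} and~\ref{prop:align}.
\item At each character so obtained with $\chi(D)\ne0$, the numbers $\chi(A),\chi(B)$ form a basis of $\mathbb C$ over $\R$. The data give their real inner products with every $\chi(A_i)$. Solve for $\chi(A_i)$.
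\item For each $i$, find $y\in[0,1]^G$ with these Fourier coefficients and with sum $|A_i|$. The constraints are stable under Galois conjugation, so this is a rational linear program. If the solutions form a partition with the given difference sets, return it.
\end{enumerate}

In the correct run, Step 3 finds all but a negligible proportion of the coefficients, by~\eqref{eq:most}. Lemma~\ref{lem:LP} then shows that Step 4 finds the true partition. So the algorithm returns some homometric partition in polynomial time, and part (i) of Theorem~\ref{thm:main} will follow from part (ii).

\subsection{Uniqueness}

Call $u\in\R[G]$ a \emph{phase filter} if its entries sum to one and $|\chi(u)|=1$ for all $\chi$. Then $\|u\|=1$. We write $\delta_g$ for the point mass at $g$.

\begin{lemma}\label{lem:filter}
Condition on $B$ and fix a phase filter $u$. Let $\varepsilon\ge n^{-1/50}$ be sufficiently small. If $\operatorname{dist}(uA,\Z^G)\le\varepsilon\sqrt a$ with probability at least $\exp(-n^{1/50})$, then $\|u\mp\delta_g\|=O(\varepsilon)$ for some sign and some $g\in G$.
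\end{lemma}

\begin{proof}
By Azuma's inequality, applied to the $a$ points of $A$, the expected number of points that must be moved to reach this event is $O(\sqrt{an^{1/50}})=O(\varepsilon^2a)$. Convolution with $u$ is an isometry, so
\begin{equation}\label{eq:dist}
\E\operatorname{dist}(uA,\Z^G)^2=O(\varepsilon^2a).
\end{equation}

Generate $A$ using $k'=\lfloor ca\rfloor$ disjoint random pairs $(x_i,y_i)$ in $G\setminus B$, with a fair coin placing exactly one point of each pair in $A$. Here $c>0$ is a small constant. Fix $g$ and put
\[
z_i=1-|\cos\pi(u[g-x_i]-u[g-y_i])| .
\]
Averaging first over the coins gives
\[
\E\big(1-\cos2\pi(uA)[g]\big)\ge\E\Big(1-\prod_i(1-z_i)\Big)\ge\sum_i\E z_i-\sum_{i<j}\E z_iz_j\ge\frac{k'}2\,\E z_1 .
\]
The last step uses $\E[z_j\mid x_i,y_i]=O(1/N)$, which follows from $\|u\|=1$.

Both $1-\cos2\pi s$ and $1-|\cos\pi s|$ are comparable to $\operatorname{dist}(s,\Z)^2$. Since $b\le N/3$, the difference $x_1-y_1$ takes each non-zero value with probability at least $1/(3N)$. Summing over $g$ and using~\eqref{eq:dist}, we obtain
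\[
\frac1N\sum_{g,g'}\operatorname{dist}(u[g]-u[g'],\Z)^2=O(\varepsilon^2).
\]
Hence $u$ is within $O(\varepsilon)$ of a constant function plus an integer vector $v$. Subtracting means shows that $v$ is at distance at most $2$ from its own mean. After subtracting an integer constant, $v$ thus has bounded support and bounded norm. Both $u$ and $v$ now have mean $O(1/N)$, so $\|u-v\|=O(\varepsilon)$. As $\|u\|=1$, we conclude that $v=\pm\delta_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove (ii) for $a>n^{1/8}$. Let $A'_1,\ldots,A'_K$ be any homometric partition, oriented as in Proposition~\ref{prop:W}. We first construct a family $\mathcal U$ of $N^{O_\omega(1)}$ phase filters, depending on the random partition only through $B$, such that some $u\in\mathcal U$ satisfies
\begin{equation}\label{eq:u}
\chi(A')=\chi(u)\chi(A),\qquad\chi(B')=\chi(u)\chi(B)
\end{equation}
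for all characters as in~\eqref{eq:most}.

If $B$ is small, then $B'$ is one of at most $2N$ sets equivalent to $B$, by Lemma~\ref{lem:sparse}. Put $\chi(u)=\chi(B')/\chi(B)$, or $\chi(u)=1$ if $\chi(B)=0$. Then~\eqref{eq:u} follows from $\chi(W')=\chi(W)$.

If $B$ is large and $\xi$ is good, then $(A'^{\,\xi},B'^{\,\xi})$ is a candidate. By Proposition~\ref{prop:candidates}, it equals $\pm X^t(A^\xi,B^\xi)$ up to constant functions. By the same proposition and Lemma~\ref{lem:shift}, the sign and $t$ are determined by the signatures of $A^\xi$ and $A'^{\,\xi}$. The signatures of all projections of a set are in turn determined by its monomial sums of degree at most $r+3$, together with the number and the sum of its points in each coset of $eG$. These data, for $A$ and $A'$ together, take $N^{O_\omega(1)}$ values. For each value, define $\chi(u)$ by a majority vote among the multipliers $\pm X^t$ of the projections through which $\chi$ factors. Put $\chi(u)=1$ if there is no strict majority or if $\chi$ is trivial. This defines $\mathcal U$, and~\eqref{eq:u} holds. In this case the $\chi(u)$ are roots of unity, and conjugate characters give conjugate values.

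By~\eqref{eq:sup} and~\eqref{eq:u}, we have $\|A'-uA\|\le\varepsilon\sqrt a$ and $\|B'-uB\|\le\varepsilon\sqrt b$, where $\varepsilon=n^{-c}$ for a fixed $c\le1/50$. Apply Lemma~\ref{lem:filter} and take a union bound over $\mathcal U$. Outside an event of probability $o(1)$, which does not depend on the homometric partition, we get $\|u\mp\delta_g\|=O(\varepsilon)$. After translating that partition, we may assume $g=0$. By~\eqref{eq:sup},
\[
\big\|(B'-b/N)\mp(B-b/N)\big\|^2=o(b).
\]
If $u$ is close to $-\delta_0$, each point of $B$ contributes at least $(1-2b/N)^2\ge1/9$ to the left side, which is impossible. So $\|u-\delta_0\|=O(\varepsilon)$ and $|B'\setminus B|=o(b)$.

We claim that $\chi(u)=1$ for all but a negligible proportion of characters. If $B$ is small, it is free, so it shares at most two points with any other set equivalent to it. Thus $B'\neq B$ would give $|B'\setminus B|\ge\max(1,b-2)\ge b/3$. Hence $B'=B$, and the claim follows. If $B$ is large, the mean of $|\rho-1|^2$ over the conjugates of a root of unity $\rho\ne1$ is at least one. By Parseval's identity, the proportion of characters with $\chi(u)\ne1$ is therefore at most $\|u-\delta_0\|^2$.

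So $A',B'$ have the same Fourier coefficients as $A,B$ outside a negligible proportion of characters. As in Step 3, the same is true of $A'_i$ and $A_i$ for every $i$. Lemma~\ref{lem:LP} gives $A'_i=A_i$.

For each fixed $\omega$, the exceptional proportion is $O(1/\omega)+o(1)$, uniformly in the type. The algorithm tries every $\omega$, so the exceptional proportion tends to zero.
\end{proof}

\section{Exceptional partitions}\label{sec:examples}

In~\cite{BEG}, homometric partitions are shown to be equivalent when all parts but one are singletons. Similar results are anticipated there for sparse signals with a few letters of comparable multiplicity. Theorem~\ref{thm:main} confirms this for almost all partitions of every type. The classical product construction~\cite{RS} shows that it does not hold for all of them.

\begin{example}
Let $r=1$ and $P=\{0,1,3\}$. Choose non-empty sets $S_2,\ldots,S_K$ of multiples of $10$ in disjoint subintervals of $[0,N/3)$. For $i\ge2$ put $A_i=S_i+P$ and $A'_i=S_i-P$, and let $A_1,A'_1$ consist of the remaining points. Then
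\[
A_iA_j^*=PP^*S_iS_j^*=A'_iA_j'^{\,*}\qquad(i,j\ge2),
\]
so the partitions are homometric. No translation relates them, since their clusters of three points are mirror images. A reflection relating them would have to preserve both $S_2$ and $S_3$, which is impossible.
\end{example}

An algorithm for all partitions would also solve the binary problem.

\begin{example}
Let $P\subset\Z_n$ be any non-empty set, and let $m\ge3$ be coprime to $n$. In the cyclic group $\Z_n\times\Z_m$, take $A_2=P\times\{0\}$ and $A_3=P\times\{1\}$, and let $A_1$ be the rest. The difference sets can be computed from $PP^*$. The second part of any homometric partition lies in a coset of $\Z_n\times\{0\}$ and yields a set with autocorrelation $PP^*$. Here $\chi(A_2)$ and $\chi(A_3)$ generate the same ideal, so their greatest common divisor gives no information.
\end{example}

\section{Extensions}\label{sec:ext}

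\subsection{Finite precision and Poisson noise}\label{sec:noise}

The effect of Poisson noise is raised as a problem in~\cite{BEG}. Our algorithm needs only polynomially many photons.

\begin{proposition}
For Lebesgue almost every alphabet, and for almost every alphabet with $\alpha_1=0$, we have $\gamma_N\ge N^{-O(1)}$ for large $N$. For such an alphabet, $O(\log N)$ bits of each entry of $a_x$ suffice in Corollary~\ref{cor:main}. Recovery also succeeds, with probability tending to one, from independent Poisson counts with means $\lambda|\chi(x)|^2$, for some $\lambda=N^{O(1)}$.
\end{proposition}

\begin{proof}
The forms $(\alpha_i-\alpha_j)^2$ are linearly independent polynomials, also when $\alpha_1=0$. On a fixed box, a non-zero quadratic form with integer coefficients has modulus at most $\gamma$ on a set of measure $O(\sqrt\gamma)$. A union bound over the $N^{O(1)}$ coefficient vectors and the Borel--Cantelli lemma prove the first claim.

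Fourier inversion of the counts, divided by $\lambda$, gives an unbiased estimate of each $a_x[h]$. Its variance is at most $\sum_\chi|\chi(x)|^2/(\lambda N^2)\le\max_i\alpha_i^2/\lambda$. For $\lambda\geq N^2/\gamma_N^2$, Chebyshev's inequality shows that all errors are at most $\gamma_N/10$ with probability tending to one.
\end{proof}

Only the separation at the given $N$ is used in Lemma~\ref{lem:reduction}. Hence the results also apply to integer alphabets with polynomially large letters, such as $\{0,1,3N\}$.

\subsection{Other questions}

\begin{enumerate}
\item For two letters, or for a fixed integer alphabet, the autocorrelation does not separate into two nearly coprime factors as it does here. Can such signals also be recovered in classical polynomial time?

\item Our first step rounds the data to exact integers. We do not know whether additional kinds of atoms give any computational advantage when the signal-to-noise ratio is bounded.

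\item The exponent of the running time grows with $r$, because we guess the moments of the signal. An algorithm that is polynomial in $|G|$ for all finite abelian groups, including $\Z_2^r$, would need a different way to align the projections.
\end{enumerate}

\end{document}
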